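\documentclass{article}
\usepackage{natbib,amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\eps}{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Training pairwise rankers on linearithmically many pairs using random matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pairwise ranking loss on $m$ examples is a sum over up to $m(m-1)/2$ pairs. We determine how many weighted pairs are needed to reproduce it within a factor $1\pm\eps$ for all ranking functions at once. For distinct utility scores and $\eps\geq m^{-1/2}$ the answer is $\Theta(m\eps^{-2}\log(2+\eps^2m))$, and we give matching bounds for every pattern of tied scores. The pairs are chosen without looking at the features, and the same pairs serve for the ranking error, the hinge loss and the logistic loss. A convex loss allows such a reduction exactly when it satisfies a doubling condition. Finally, for arbitrary preference graphs, which may be incomplete and cyclic, we bound the number of pairs by the independence numbers of the neighborhoods. This gives nearly linear size cut sparsifiers for a broad class of unbalanced directed graphs.
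\end{abstract}

\section{Introduction}

Many methods for learning to rank minimize a sum with one term for each pair of training examples whose utility scores differ. RankSVM uses the hinge loss \citep{herbrich} or its square \citep{chapelle}, RankNet the logistic loss \citep{burges}, and RankBoost the exponential loss \citep{freund}. The number of terms can grow quadratically with the number $m$ of examples.

One remedy is to evaluate the sum implicitly. \citet{joachims} did so for RankSVM with few distinct scores. \citet{airola} removed this restriction. They used order statistics trees to compute the hinge loss and a subgradient for arbitrary real scores with $O(m\log m)$ work beyond two matrix-vector products. The technique was later applied to the squared hinge loss and to kernels \citep{lee,kuo}. It depends on the algebraic form of the loss, and the optimizer must be built around it. The motivation given by \citet{airola} is that explicit training on all the pairs has quadratic cost. This leaves open how many of the pairs are needed.

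A second remedy is to sample pairs \citep{clemencon,davy}. Uniform sampling gives an additive guarantee, which says little about a ranker whose loss is already small. The closest work to ours is that of \citet{ailon} and \citet{abe} on active learning. The latter sample nearby pairs more often than distant ones, and we use this idea. When applied to a total order, their estimator preserves the number of swapped pairs of every ranking within $1\pm\eps$, using $m\cdot\mathrm{poly}(\log m,1/\eps)$ pairs. This line of work also considers convex relaxations. Its main concern, the cost of querying unknown noisy labels, is not addressed here.

The question is also one of graph sparsification. The cuts of an undirected graph can be preserved with $O(m/\eps^2)$ edges \citep{benczur,batson}. Directed graphs need $\Omega(m^2)$ arcs in general. Positive results are known when each cut has comparable weight in its two directions \citep{cen}, and acyclic preferences violate this assumption completely.

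In this work we prove the following results.
\begin{enumerate}
\item Let $t_i$ be the number of examples that have the same score as example $i$, including $i$ itself. For every score vector $\mathbf y$ and every $\eps\le1/32$, the smallest number of weighted pairs that preserves the ranking error, or the hinge loss, within $1\pm\eps$ is
\begin{equation}\label{phi}
\Phi(\mathbf y,\eps)=\sum_{i=1}^m\min\Big\{m-t_i,\ \frac{t_i}{\eps}+\frac{\log(2+\eps^2m)}{\eps^2}\Big\},
\end{equation}
up to absolute constant factors. The same holds for the logistic and sigmoid losses. For fixed $\eps$, the pairs can be generated after sorting in time proportional to their number.
\item For fixed $\eps$, the same order of growth holds for every convex loss with $\varphi(2z)=O(\varphi(z))$ on $z>0$, such as the squared hinge loss. For every other convex loss, such as the exponential loss, not a single pair can be dropped.
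\item For an arbitrary directed preference graph, $\alpha m\cdot\mathrm{poly}(\log m,1/\eps)$ pairs suffice if no in- or out-neighborhood contains more than $\alpha$ mutually uncompared examples. The factor $\alpha m$ is optimal.
\end{enumerate}
For fixed $\eps$, the bound (\ref{phi}) is of order $m\log m$ plus the number of tied pairs, capped at the number of preferences. Thus distinct scores, the worst case for the method of \citet{joachims}, make almost all pairs redundant. With a constant number of score levels, a constant fraction of the pairs must be kept.

Section~\ref{setting} defines the problem, and Section~\ref{losses} reduces surrogate losses to the ranking error. Section~\ref{main} contains the construction and the matching lower bound. Section~\ref{general} treats general preference graphs, and Section~\ref{conclusion} concludes.

\section{Learning setting}\label{setting}

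We number the $m\geq2$ examples so that their utility scores satisfy $y_1\le\dots\le y_m$. The set of preferences is $P=\{(i,j):y_i<y_j\}$, and $N=|P|$. A \emph{class} is a maximal set of examples with equal scores, so $t_i$ is the size of the class of $i$. We write $z_+=\max(z,0)$, and $[\,\cdot\,]$ for the indicator of a statement.

A \emph{loss} is a nondecreasing function $\varphi:\mathbb R\to[0,\infty)$ that tends to $0$ at $-\infty$ and is not identically zero. For predicted scores $\mathbf p\in\mathbb R^m$ and weights $W:P\to[0,\infty)$, let
\[
L_\varphi(\mathbf p)=\sum_{(i,j)\in P}\varphi(p_i-p_j),\qquad
L^W_\varphi(\mathbf p)=\sum_{(i,j)\in P}W_{ij}\,\varphi(p_i-p_j).
\]

\begin{definition}
The weights $W$ are an \emph{$\eps$-sparsifier for $\varphi$} if
\[
|L^W_\varphi(\mathbf p)-L_\varphi(\mathbf p)|\le\eps L_\varphi(\mathbf p)\quad\text{for all }\mathbf p\in\mathbb R^m .
\]
When no loss is named, we require this for both step losses $[z>0]$ and $[z\ge0]$. The \emph{size} of $W$ is the number of pairs with nonzero weight.
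\end{definition}

For the step losses it suffices to consider vectors $\mathbf p$ that are permutations of $1,\dots,m$. Indeed, equal predictions can be ordered by increasing index for the first loss, and by decreasing index for the second.

The definition does not refer to a model. Take any class of ranking functions and any nonnegative regularizer. Replacing $L_\varphi$ by $L_\varphi^W$ changes the regularized risk of each function by a factor $1\pm\eps$. A minimizer of the new objective is therefore within a factor $(1+\eps)/(1-\eps)$ of optimal for the original one. For RankSVM with any kernel, the new objective is that of a weighted SVM classifier on the selected pairs.

Conversely, a lower bound on the size applies to any choice of pairs made without seeing the features. It also applies to feature dependent choices whenever the model can realize every $\mathbf p$, as with a strictly positive definite kernel.

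\section{From the ranking error to surrogate losses}\label{losses}

We call a loss \emph{S-shaped} if it is convex on $(-\infty,0)$ and concave on $(0,\infty)$. The step losses, the hinge loss $(1+z)_+$ and the sigmoid loss are examples. The first lemma uses the standard device of rounding to a randomly shifted grid.

\begin{lemma}\label{transfer}
An $\eps$-sparsifier is an $\eps$-sparsifier for every S-shaped loss, and a $3\eps$-sparsifier for the logistic loss.
\end{lemma}
\begin{proof}
The defining inequality is preserved by nonnegative mixtures and pointwise limits of losses. Let $\theta>0$, let $\xi$ be uniform on $[0,\theta)$, and put $q_i=\lfloor(p_i+\xi)/\theta\rfloor$. With $z=p_i-p_j$,
\[
\theta\Pr(q_i>q_j)=\min(z_+,\theta),\qquad
\theta\Pr(q_i\ge q_j)=\min((z+\theta)_+,\theta).
\]
Hence both of these ramps are preserved, and so is the limit $z_+$ of the first. An S-shaped loss is a nonnegative mixture of ramps of the second kind (its convex part), the two step losses (its jumps at $0$), and ramps of the first kind together with $z_+$ (its concave part).

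For $\varphi(z)=\ln(1+e^z)$, let $\psi(z)=\ln2-\ln(1+e^{-z_+})$. Both $\psi$ and $\varphi+\psi$ are S-shaped, and $\psi\le\varphi$. The error for $\varphi$ is thus at most $\eps(L_{\varphi+\psi}+L_\psi)\le3\eps L_\varphi$.
\end{proof}

For losses that grow faster, we need to remove small swaps by a small change of the predictions. Let $G_{\mathbf p}(\sigma)=\sum_{(i,j)\in P}(p_i-p_j-\sigma)_+$.

\begin{lemma}\label{denoise}
For all $\mathbf p$ and $\sigma>0$ there is a $\mathbf p'$ with $\|\mathbf p-\mathbf p'\|_\infty\le\sigma$ and $G_{\mathbf p'}(0)\le4G_{\mathbf p}(\sigma)$.
\end{lemma}
\begin{proof}
Renumber each class in increasing order of $\mathbf p$. Then $i<j$ and $p_i>p_j$ imply $(i,j)\in P$. Let $q_1\le\dots\le q_m$ be the sorted entries of $\mathbf p$, and let $p_i'$ be the point of $[p_i-\sigma,p_i+\sigma]$ nearest to $q_i$. Fix $u\in\mathbb R$ and let $k=|\{i:p_i\le u\}|$. We count the pairs $i<j$ with $p_i'>u\ge p_j'$.

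If $i+j\le2k+1$, then $i\le k$, so $q_i\le u<p_i'$ and $p_i>u+\sigma$. For this $i$ there are at most $2(k-i+1)$ choices of $j$, while at least $k-i+1$ indices $l>i$ have $p_l\le u$. If $i+j\ge2k+2$, then $j>k$ and similarly $p_j\le u-\sigma$. For this $j$ there are at most $2(j-k)$ choices of $i$, while at least $j-k$ indices $l<j$ have $p_l>u$. The count is therefore at most
\[
2\,|\{i<l:p_i>u+\sigma,\ p_l\le u\}|+2\,|\{l<j:p_l>u,\ p_j\le u-\sigma\}|.
\]
Integration over $u$ gives the claim.
\end{proof}

\begin{theorem}\label{dichotomy}
Let $\varphi$ be a convex loss and $0<\eps<1$.
\begin{enumerate}
\item[(a)] Suppose that $\varphi(2z)\le D\varphi(z)$ for all $z>0$, where $D=2^\kappa\ge2$. Then every $\eps$-sparsifier is an $O(D^4\eps^{1/\kappa})$-sparsifier for $\varphi$.
\item[(b)] If no such $D$ exists, every $\eps$-sparsifier for $\varphi$ has size $N$.
\end{enumerate}
\end{theorem}
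\begin{proof}
(a) We have $\varphi(z)=\int(z-\theta)_+\,d\nu(\theta)$ for a nonnegative measure $\nu$. The losses $(z-\theta)_+$ with $\theta\le0$ are S-shaped, so together they cause an error of at most $\eps L_\varphi(\mathbf p)$.

Let $\theta>0$ and $\gamma=\eps^{1/\kappa}/8$. Obtain $\mathbf p'$ and $\mathbf p''$ from Lemma~\ref{denoise} with $\sigma=\gamma\theta$ and $\sigma=\theta/4$, respectively. Since $(z-\theta)_+=z_+-\min(z_+,\theta)$, Lemma~\ref{transfer} bounds the error for this loss at $\mathbf p'$ by $2\eps G_{\mathbf p'}(0)\le8\eps G_{\mathbf p}(\gamma\theta)$. Passing from $\mathbf p'$ to $\mathbf p$ changes the term of a pair by at most
\[
2\gamma\theta\,[p_i-p_j>3\theta/4]\le8\gamma\,(p_i''-p_j'')_+ .
\]
The unweighted sum of the right side is $O(\gamma G_{\mathbf p}(\theta/4))$, and by Lemma~\ref{transfer} so is the weighted sum. The error for $(z-\theta)_+$ at $\mathbf p$ is thus $O(\gamma G_{\mathbf p}(\theta/4)+\eps G_{\mathbf p}(\gamma\theta))$.

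For $0<c<1$ and $z>0$,
\[
\int_{\theta>0}(z-c\theta)_+\,d\nu(\theta)\le c\,\varphi(z/c)\le Dc^{1-\kappa}\varphi(z),
\]
and for $z\le0$ the integral vanishes. Using $c=1/4$ and $c=\gamma$, the total error is $O(\eps+D^3\gamma+D\eps\gamma^{1-\kappa})L_\varphi(\mathbf p)$. Finally, $\eps\gamma^{-\kappa}=D^3$.

(b) Suppose that $W_{ij}=0$ for some $(i,j)\in P$. Set $p_i=z>0$, $p_j=-z$, and all other predictions to $0$. Every other pair has loss at most $\varphi(z)$. Hence $(1-\eps)\varphi(2z)\le\varphi(z)\sum_{e\in P}W_e$ for all $z>0$, so a constant $D$ exists.
\end{proof}

\section{Optimal selection of pairs}\label{main}

Section~\ref{prel} collects three tools. Section~\ref{matchings} describes the construction and its local properties, from which Section~\ref{error} derives the upper bound. The lower bound is proved in Section~\ref{lower}. All implied constants are absolute.

\subsection{Preliminaries}\label{prel}

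\begin{lemma}[\citet{carlen}]\label{cll}
If $M$ is a uniformly random permutation of $\{1,\dots,h\}$ and $g_{ij}\ge0$, then $\mathbb E\prod_ig_{i,M(i)}\le\prod_i\big(h^{-1}\sum_jg_{ij}^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}[Local lemma, see \citet{alon}]\label{lll}
Consider finitely many events determined by independent random variables. Suppose that each has probability at most $q$ and shares variables with at most $d$ others. If $eq(d+1)\le1$, then with positive probability none occurs.
\end{lemma}

A \emph{dyadic interval} has the form $(a2^k,(a+1)2^k]$ with integers $a$ and $k$. Its length is denoted by $|\cdot|$, and for $k\ge0$ we identify it with the integers it contains. Let
\[
f(x)=\min(x^2,x^{2/3}).
\]
The next lemma lets us add errors over all scales without losing a logarithm.

\begin{lemma}\label{sum}
Let $\mu$ be a finitely supported measure on $\mathbb R$. Then $\sum_v|v|^2f(\mu(v)/|v|^2)=O(\mu(\mathbb R))$, where $v$ ranges over all dyadic intervals.
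\end{lemma}
\begin{proof}
Call $v$ heavy if $\mu(v)\ge|v|^2$. The maximal heavy intervals form a finite disjoint family $\mathcal H$ that covers the support of $\mu$. Let $v_0\in\mathcal H$. By H\"older's inequality, its $2^k$ descendants at depth $k\geq0$ contribute at most
\[
\sum(|v|\mu(v))^{2/3}\le2^{-k/3}(|v_0|\mu(v_0))^{2/3}\le2^{-k/3}\mu(v_0).
\]
These bounds sum to $O(\mu(\mathbb R))$.

The remaining intervals of positive measure form the family $\mathcal A$ of strict ancestors of members of $\mathcal H$. Each contributes at most $g(v)=\mu(v)^2/|v|^2$, and $\sum_{\mathcal A}g$ is finite. The values of $g$ on the two halves of $v$ add up to at least $2g(v)$. Hence $2\sum_{\mathcal A}g\le\sum_{\mathcal A}g+\sum_{\mathcal H}g$. The parent of $v_0\in\mathcal H$ is not heavy, so $g(v_0)\le4\mu(v_0)$. Thus $\sum_{\mathcal A}g\le4\mu(\mathbb R)$.
\end{proof}

\subsection{Random matchings}\label{matchings}

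Let $\eta\leq 1/16$ be a sufficiently small power of two, and let $\Delta=\eta^{-2}$. We make $m$ a power of two by adding fewer than $m$ dummy examples with distinct scores above all others. They are always ranked correctly at the top, so their pairs can be deleted afterwards.

The \emph{level} of a pair $i<j$ is the largest $h\in\{2,4,8,\dots\}$ such that $\lceil j/h\rceil-\lceil i/h\rceil\ge\Delta$. A pair without a level has $j-i<2\Delta$. The pairs of level $h$ are partitioned into \emph{blocks} $I\times J$, where $I$ and $J$ are dyadic intervals of length $h$. This is a well-separated pair decomposition \citep{callahan}. A pair of level $h$ satisfies $(\Delta-1)h<j-i<2\Delta h$, and so
\begin{equation}\label{level}
\eta^2(j-i)/2<h\le2\eta^2(j-i).
\end{equation}
A dyadic interval of length $h$ is \emph{light} if all its examples have $t_i\le h/\eta$. A block is \emph{sampled} if both of its intervals are light. Such a block contains no tied pair, as $(\Delta-1)h\geq h/\eta$.

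\begin{algorithm}
\KwIn{sorted scores $\mathbf y$, parameter $\eta$}
\KwOut{weights $W$, zero unless assigned}
give weight $1$ to each pair of $P$ that has no level\;
\ForEach{block $I\times J$, of level $h$}{
\eIf{$I$ and $J$ are light}
{draw a uniformly random perfect matching between $I$ and $J$\;
give weight $h$ to each of its $h$ pairs\;}
{give weight $1$ to each pair of $P$ in $I\times J$\;}}
\caption{Pair selection}\label{alg}
\end{algorithm}

\begin{lemma}\label{size}
The output size and the running time of Algorithm~\ref{alg} are
\[
O\Big(\min\{m^2,m\eta^{-2}\log(2+\eta^2m)\}+\sum_i\min\{m,t_i/\eta\}\Big).
\]
\end{lemma}
\begin{proof}
There are $O(\log(2+\eta^2m))$ levels. Each example lies in $O(\Delta)$ blocks per level and in $O(\Delta)$ pairs without a level. This accounts for the first term. A block that is not sampled meets a class of size $t>h/\eta$. In each of its pairs, one member is within distance $t$ of that class, and the other is within $2\Delta h<2t/\eta$ of the first. A class of size $t$ thus accounts for at most $3t\min\{m,4t/\eta\}$ pairs.
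\end{proof}

Define the symmetric error matrix $E$ by $E_{ij}=E_{ji}=W_{ij}-1$ on sampled blocks, and by $0$ elsewhere. The rows and columns of each block sum to zero, and a partial row or column sum has absolute value at most $h$. Let $\Gamma$ be an interval of length $\ell$ that lies within distance $d$ of $i$. It cuts at most two of the blocks of $i$. By (\ref{level}),
\begin{equation}\label{rows}
\Big|\sum_{j\in\Gamma}E_{ij}\Big|\le4\eta^2d,\qquad
\sum_{j\in\Gamma}|E_{ij}|\le2\ell+6\eta^2d .
\end{equation}
The second bound uses $|E_{ij}|\le E_{ij}+2$, and the fact that $\eta^2d\ge1$ if any term is nonzero.

These bounds hold for any matchings. Randomness is needed only for interactions between misplaced examples, which we describe as follows.

\begin{definition}
Let $v$ be a dyadic interval of length $\rho\ge1$. A \emph{pattern at $v$} consists of a sign and a set $Z$ of $s$ examples, $1\le s\le2\rho$. Each $i\in Z$ carries coefficients $a_i,b_i\in\{-1,0,1\}$ and a power of two $u_i\in[\rho/2,\rho/\eta]$ with $\mathrm{dist}(i,v)\le u_i$. The \emph{value} of the pattern is $S=\sum a_ib_jE_{ij}$, summed over those $i,j\in Z$ for which
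\[
u_i\ge u_j,\ \ j-i>\eta u_i\quad(\text{sign }+),\qquad
u_i>u_j,\ \ i-j>\eta u_i\quad(\text{sign }-).
\]
\end{definition}

A pair in this sum has $\eta\rho/2<|i-j|\le2(u_i+u_j)\le4\rho/\eta$. By (\ref{level}), the patterns at $v$ depend only on blocks that contain a pair within distance $\rho/\eta$ of $v$ and whose level satisfies
\begin{equation}\label{local}
\eta^3\rho/4<h\le8\eta\rho .
\end{equation}
In particular, all values are zero unless $8\rho\ge2/\eta$.

\begin{lemma}\label{pattern}
Suppose that the matchings of these blocks are independent. There is an absolute constant $C$ such that, with probability at least $1-(8\rho)^{-20}$, every pattern at $v$ satisfies
\begin{equation}\label{patbound}
|S|\le C\eta\Big(\rho\sum_{i\in Z}\ln\frac{8u_i}{\rho}+\rho^2f(x)\Big),\qquad x=\rho^{-2}\sum_{i\in Z}u_i .
\end{equation}
\end{lemma}
\begin{proof}
Fix a pattern and write $S=\sum_{i<j}c_{ij}E_{ij}$ with $|c_{ij}|\le1$. Let $B=8\eta\rho$ and $\lambda>0$. A sampled block of level $h\le B$ with matching $M$ contributes $S_0=h\sum_ic_{i,M(i)}-\sum_{ij}c_{ij}$. Put $z_{ij}=\pm\lambda hc_{ij}/B$. Lemma~\ref{cll} with $g_{ij}=e^{z_{ij}/2}$ and the inequality $\ln w\le w-1$ give
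\[
\ln\mathbb E\,e^{\pm\lambda S_0/(2B)}\le\frac1{2h}\sum_{ij}(e^{z_{ij}}-1-z_{ij})
\le\frac{e^\lambda-1-\lambda}{2B^2}\sum_{ij}hc_{ij}^2 .
\]
A pair in $Z$ has level at most $4\eta^2(u_i+u_j)$, so the sum of $hc_{ij}^2$ over all blocks is at most $4\eta^2sx\rho^2$. Therefore $\ln\mathbb E\,e^{\pm\lambda S/(2B)}\le sx(e^\lambda-1-\lambda)$. Let
\[
H=\sum_{i\in Z}\ln(16u_i/s).
\]
By Markov's inequality, with probability at least $1-2e^{-24H}$,
\begin{equation}\label{tail}
|S|\le\frac{16\eta\rho}{\lambda}\big(24H+sx(e^\lambda-1-\lambda)\big).
\end{equation}

If $x\ge1$, take $\lambda=x^{-1/3}$, so that $e^\lambda-1-\lambda\le\lambda^2$. By H\"older's inequality,
\[
H\le3\sum_i(16u_i/s)^{1/3}\le3(16sx\rho^2)^{1/3}=O(\rho x^{1/3}).
\]
The right side of (\ref{tail}) is then $O(\eta\rho^2x^{2/3})$.

If $x<1$, take $\lambda=\ln(e/x)\geq1$, so that $sxe^\lambda=es$. We have $H=\sum_i\ln(8u_i/\rho)+s\ln(2\rho/s)$, where
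\[
s\ln(2\rho/s)=s\ln(2\rho x^2/s)+2s\ln(1/x)\le2\rho x^2+2s\lambda .
\]
Since $s\le\sum_i\ln(8u_i/\rho)$, the bound (\ref{tail}) again implies (\ref{patbound}).

It remains to sum the failure probabilities. At most $4u$ examples can carry the label $u$, and $s/(16u)\le1/4$. Hence the sum of $e^{-4H}$ over the patterns of size $s$ is at most
\[
\frac2{s!}\Big(9\sum_u4u\Big(\frac s{16u}\Big)^4\Big)^s\le\frac2{s!}\Big(\frac{9s}{224}\Big)^s\le2\cdot9^{-s}.
\]
The sum over $s\ge1$ is below $1/2$. Moreover $H\ge s\ln(8\rho/s)\ge\ln(8\rho)$. It follows that $\sum2e^{-24H}\le(8\rho)^{-20}$.
\end{proof}

\subsection{Error analysis}\label{error}

We compare the ranking error with the total displacement, as in \citet{diaconis}, and decompose the movements into dyadic intervals. A dyadic decomposition of rankings was used for random tournaments by \citet{vega}.

\begin{lemma}\label{deterministic}
If (\ref{patbound}) holds, with some $C\ge1$, for all patterns at all dyadic $v\subseteq\{1,\dots,m\}$, then $W$ is an $O(C\eta)$-sparsifier.
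\end{lemma}
\begin{proof}
Let $\pi$ be a permutation, and let $K$ be the number of pairs $(i,j)\in P$ with $\pi_i>\pi_j$. We must show that $|\sum_{i<j}E_{ij}[\pi_i>\pi_j]|=O(C\eta K)$.

\emph{Displacements.} Call $i$ \emph{moved} if $|\pi_i-i|\ge2t_i$. Let $q_i=\pi_i$ if $i$ is moved and $q_i=i$ otherwise, and let $r_i=|q_i-i|$. If $i$ is moved upwards, then $\pi_i-1$ examples are ranked below it, and at most $i+t_i-2$ of them have a score of at most $y_i$. So $i$ belongs to at least $r_i/2$ swapped pairs of $P$. The same holds for a downward move, and hence $\sum_ir_i\le4K$. For moved $i$, let $u_i$ be the power of two in $[r_i,2r_i)$, and call $i$ and $q_i$ its \emph{ends}. Then $\sum_iu_i\le8K$.

\emph{Replacing $\pi$ by $q$.} Consider a pair with $E_{ij}\ne0$ whose indicator changes under this replacement, and let $\ell=|i-j|$. Both members have class size at most $2\eta\ell$ by (\ref{level}), so $|q_i-q_j|\le8\eta\ell\le\ell/2$. At least one member is not moved. Call it $j$ and the other $i$. Then $r_i\ge\ell/2$ and $|j-q_i|\le16\eta r_i$. By (\ref{rows}), the replacement changes the sum by $\sum_iO(\eta r_i)=O(\eta K)$.

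\emph{Single moves.} For $i<j$ write $[q_i>q_j]=[q_i>j]+[i>q_j]+Q_{ij}$, where
\[
Q_{ij}=[q_i>q_j]-[q_i>j]-[i>q_j]+[i>j].
\]
By the first bound in (\ref{rows}), the terms $[q_i>j]$ and $[i>q_j]$ contribute $O(\eta^2K)$. Also, $Q_{ij}=0$ unless both examples are moved.

We bound $\sum E_{ij}Q_{ij}$ over the moved pairs $i<j$ with $u_i\ge u_j$. Here $Q_{ij}=g_j(q_i)-g_j(i)$, where $g_j(z)=[z>q_j]-[z>j]$. Up to sign, $g_j$ is the indicator of a half-open interval between the ends of $j$. The pairs with $u_i<u_j$ are treated identically, using $[q_i>z]-[i>z]$ and patterns of sign $-$. Pairs with $j-i\le\eta u_i$ contribute $O(\eta K)$ by (\ref{rows}), so assume that $j-i>\eta u_i$.

Partition the integer support of $g_j$ into maximal dyadic intervals $w$. This writes $E_{ij}Q_{ij}$ as a sum of terms
\begin{equation}\label{term}
\pm E_{ij}\big([q_i\in w]-[i\in w]\big),
\end{equation}
where the sign depends only on $j$. At most two of the terms are nonzero. By maximality, the parent $v$ of $w$ contains an end of $j$. If the term is nonzero, $v$ also contains an end of $i$. Moreover $|v|/2\le u_j\le u_i$. For each dyadic $v$ define
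\[
Z_v=\{i\text{ moved}:\ i\text{ has an end in }v,\ |v|/2\le u_i\le|v|/\eta\}.
\]
Since $\pi$ is a permutation, $|Z_v|\le2|v|$.

\emph{Long intervals.} Fix $w$, with parent $v$. The terms (\ref{term}) with $\eta u_i\le|v|$ add up to the value of a pattern on $Z_v$. Its coefficients are $a_i=[q_i\in w]-[i\in w]$, and $b_j=\pm1$ if $w$ belongs to the partition for $j$, with $b_j=0$ otherwise. Each $v$ gives two such patterns.

\emph{Short intervals.} In every other nonzero term, the ancestor of $w$ of length $\eta u_i$ contains an end of $i$ and an end of $j$. Now let $v$ denote this ancestor. The absolute values of these terms sum to at most
\[
2\sum_v\ \sum_{i\in Z_v:\,\eta u_i=|v|}\ \sum_j|E_{ij}|,
\]
where $j$ is moved, has an end in $v$, and satisfies $u_j\le u_i$ and $j-i>\eta u_i$. Those $j$ with $u_j<|v|/2$ lie within $|v|/2$ of $v$, so they contribute $O(\eta u_i)$ to the inner sum by (\ref{rows}). The other $j$ lie in $Z_v$, and for them we use $|E_{ij}|\le E_{ij}+2$. The constants add at most $4\eta u_i$ for each $i$. The entries $E_{ij}$ add up to the value of the pattern on $Z_v$ with $a_i=[\eta u_i=|v|]$ and $b_j=1$. Each $i$ occurs for at most two intervals $v$.

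\emph{Summation.} The error is thus at most $O(\eta K)$ plus the absolute values of $O(1)$ patterns on each $Z_v$. We apply (\ref{patbound}). An example lies in at most two sets $Z_v$ for each length $\rho\le2u_i$. The first terms in (\ref{patbound}) therefore sum to $O(C\eta\sum_iu_i)$. Let $\mu$ place mass $u_i$ on each end of each moved $i$. Then $\sum_{i\in Z_v}u_i\le\mu(v)$. Since $f$ is increasing, Lemma~\ref{sum} bounds the sum of the second terms by $O(C\eta\sum_iu_i)$ as well.
\end{proof}

\begin{theorem}\label{upper}
For every $\mathbf y$ and $0<\eps\le1/32$ there is an $\eps$-sparsifier of size $O(\Phi)$, where $\Phi=\Phi(\mathbf y,\eps)$. For distinct sorted scores, a randomized algorithm finds one in time $O(\Phi)$ with probability at least $1-\eps$. For arbitrary sorted scores, the same holds with size and time $O(m+\Phi\log^2(1/\eps))$.
\end{theorem}
\begin{proof}
If a class has size $t>m/2$, then $N\le2t(m-t)\le2\Phi$ and we keep all pairs. Otherwise $m-t_i\ge m/2$ for all $i$, and the bound of Lemma~\ref{size} is $O(\Phi(\mathbf y,\eta))$.

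For existence, draw all matchings independently. Let $\mathcal B_v$ be the event that (\ref{patbound}) fails at $v$. It is empty unless $8|v|\ge2/\eta$, so its probability is at most $\eta^{20}$. If $\mathcal B_v$ and $\mathcal B_{v'}$ depend on a common block, then by (\ref{local}) the lengths of $v$ and $v'$ differ by a factor of at most $32\eta^{-2}$, and their distance is $O((|v|+|v'|)/\eta)$. Each event thus shares variables with $O(\eta^{-3})$ others. By Lemma~\ref{lll} all of them can be avoided. Apply Lemma~\ref{deterministic} with $\eta$ a small constant multiple of $\eps$.

For the algorithm, first assume distinct scores, and define the blocks and patterns on all integers. Use the same matching for any two blocks of level $h$ that are translates by a multiple of $16\eta^{-4}h$, and otherwise use independent matchings. The examples relevant to $\mathcal B_v$ lie in an interval of length $3\rho/\eta$, where $\rho=|v|$. By (\ref{local}), this interval meets fewer than $16\eta^{-4}$ dyadic intervals of any relevant level. The matchings used by $\mathcal B_v$ are therefore still independent, and Lemma~\ref{pattern} applies. Translating $v$ by $128\eta^{-3}\rho$ does not change the event. The probability that any event occurs is hence at most
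\[
\sum_{\rho:\ 8\rho\ge2/\eta}128\eta^{-3}(8\rho)^{-20}\le\eta .
\]

With ties, use the same periodic matchings, and remove the dependence of the events on $\mathbf y$ as follows. Give each member of a pattern one bit for each of the $O(\log(1/\eta))$ levels in (\ref{local}). Let a pair count as sampled when the bits of both members at its level are set. This covers every possible choice of light intervals, and multiplies the number of patterns of size $s$ by $e^{O(s\log(1/\eta))}$. As $H\ge s$, the proof of Lemma~\ref{pattern} goes through with $24$, and hence $C$, replaced by $O(\log(1/\eta))$. Take $\eta$ of order $\eps/\log(1/\eps)$.
\end{proof}

\subsection{Lower bound}\label{lower}

\begin{theorem}\label{lowerthm}
For every $\mathbf y$, every loss $\varphi$ and $0<\eps\le1/32$, an $\eps$-sparsifier for $\varphi$ has size $\Omega(\Phi(\mathbf y,\eps))$.
\end{theorem}
\begin{proof}
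Let $W$ be such a sparsifier and $n_W$ its size. The \emph{cut} of a set $X$ consists of the pairs $(i,j)\in P$ with $i\in X$ and $j\notin X$. The weight of every cut is within $1\pm\eps$ of its cardinality. If $\varphi$ is unbounded, this follows by taking $p_i=M[i\in X]$, dividing by $\varphi(M)$, and letting $M\to\infty$. If $\varphi$ is bounded, take $p_i=M(i+m[i\in X])$ instead.

Fix $i$ and $\theta>y_i$. Let $T$ consist of all $j$ with $y_i<y_j<\theta$ and any subset of the examples with score $\theta$. The cut of $\{i\}\cup(\{j:y_j>y_i\}\setminus T)$ is $\{i\}\times T$. Hence
\begin{equation}\label{star}
\Big|\sum_{j\in T}W_{ij}-|T|\Big|\le\eps|T|,
\end{equation}
and symmetrically for the examples below $i$.

\emph{Ties.} Take a class of size $t$ and an example $i$ outside it, with $b$ examples strictly between them in score. Suppose that $i$ has zero weight to $z$ members of the class. Apply (\ref{star}) to the $b$ examples, with and without these $z$ members. This gives $(1-\eps)(b+z)\le(1+\eps)b$, so $z\le4\eps b$. If $b\le t/(8\eps)$, then $i$ is paired with at least half of the class. At least $\min\{m-t,t/(8\eps)\}$ examples $i$ satisfy this condition. Summing over the classes counts each pair at most twice, so
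\begin{equation}\label{tiebound}
n_W=\Omega\Big(\sum_i\min\{m-t_i,t_i/\eps\}\Big).
\end{equation}
If $m=2$, or if some class has more than $m/2$ members, this is $\Omega(N)$, and we are done because $\Phi\le2N$. Otherwise (\ref{tiebound}) gives $\sum_it_i=O(n_W)$.

\emph{One scale.} For $d\in\{3,9,27,\dots\}$ with $d\le m$, take $\lfloor m/d\rfloor$ disjoint windows of $d$ consecutive examples. Call a window clean if every class that meets it has size at most $d/24$. In a clean window, let $V$, $A$ and $B$ be the unions of the classes contained in the whole window, its first third and its last third. Then $|A|,|B|\ge d/4$.

Let $F$ be the symmetric matrix that equals $W-1$ on $P$ and $0$ on tied pairs, and let $F(X,Y)$ be the sum of its entries over $X\times Y$. For $X\subseteq V$, consider the cuts of $X$ and of $V\setminus X$, each joined with all examples above $V$. Together they consist of the preferences between $X$ and $V\setminus X$. Thus $\partial(X)=F(X,V\setminus X)$ has absolute value at most $\eps d^2/4$. For disjoint $X,Y\subseteq V$ we have $2F(X,Y)=\partial(X)+\partial(Y)-\partial(X\cup Y)$, so $|F(X,Y)|\le\eps d^2$. Consequently $\sum_{i\in A}|\sum_{j\in B}F_{ij}\xi_j|\le4\eps d^2$ for all signs $\xi_j$. Averaging over the signs, Khintchine's inequality $\mathbb E|\sum c_j\xi_j|\ge\|c\|_2/\sqrt3$ gives
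\[
\sum_{i\in A}\|F_{i,B}\|_2\le7\eps d^2 .
\]
So at least half of the $i\in A$ have $\|F_{i,B}\|_2\le56\eps d$.

Suppose that such an $i$ has $k\le|B|/4$ partners in $B$. By (\ref{star}), applied twice, its weight to $B$ is at least $|B|-2\eps d$. The entries $F_{ij}$ of its partners then sum to at least $|B|/2\ge d/8$. By the Cauchy--Schwarz inequality, $k\ge(448\eps)^{-2}$. A clean window therefore contains $\Omega(d\min\{d,\eps^{-2}\})$ selected pairs with $d/3<j-i<d$.

\emph{All scales.} No pair is counted for two values of $d$. A class of size $t>d/24$ meets at most $49t/d$ windows, so the clean windows cover at least $m/2-49|\{i:t_i>d/24\}|$ examples. Since $\sum_{d<24t_i}d=O(t_i)$, we obtain
\[
m\sum_d\min\{d,\eps^{-2}\}=O\Big(n_W+\sum_it_i\Big)=O(n_W).
\]
The sum on the left is $\Omega(\min\{m,\eps^{-2}\log(2+\eps^2m)\})$. Together with (\ref{tiebound}), this proves the theorem.
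\end{proof}

Theorems~\ref{upper} and~\ref{lowerthm} and Lemma~\ref{transfer} show that the optimal size is $\Theta(\Phi(\mathbf y,\eps))$ for every S-shaped loss and for the logistic loss. A single set of pairs attains it for all of these losses together. By Theorem~\ref{dichotomy}, the order is the same for every doubling convex loss when $\eps$ and $D$ are fixed. If the data is divided into queries, we select the pairs separately for each query and add the sizes.

\section{General preference graphs}\label{general}

Preferences need not come from scores. Now let $P$ be any directed graph without loops on the $m$ examples, where the arc $(i,j)$ means that $j$ is preferred over $i$. The definition of a sparsifier and Lemma~\ref{transfer} carry over unchanged. A set of examples is \emph{independent} if it spans no arc. Let $\alpha_i$ be the largest size of an independent set contained in the out-neighborhood or in the in-neighborhood of $i$. Thus $\alpha_i\le1$ in a tournament, and $\alpha_i\le k$ in a partial order of width $k$.

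There is no longer an order from which to form intervals. The following lemma takes their place. After a small set has been put aside, deleting further vertices leaves few new vertices of low in-degree.

\begin{lemma}\label{expose}
Let a directed graph on $V$ have no independent set of size above $\alpha$, and let $\tau\ge1$ and $0<\delta<1$. There is an $R\subseteq V$ of size $O(\alpha\tau/\delta^2)$ such that, for every $C\subseteq V$, at most $\delta|C|$ vertices outside $R\cup C$ have at most $\tau$ in-neighbors in $V\setminus C$.
\end{lemma}
\begin{proof}
Let $e(X,Y)$ count the arcs from $X$ to $Y$. Choose disjoint sets $I_1,C_1$ that maximize
\[
g(I,C)=|I|-\frac\delta4|C|-\frac{e(V\setminus C,I)}{2\tau}.
\]
The maximum is nonnegative. Hence $I_1$ spans at most $2\tau|I_1|$ arcs, and Tur\'an's theorem gives $|I_1|\le\alpha(4\tau+1)$. Also $|C_1|\le4|I_1|/\delta$. Delete $R_1=I_1\cup C_1$ and repeat in the remaining graph, for $\lceil4/\delta\rceil$ rounds in total. Let $R$ be the union of the deleted sets $R_l$.

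Given $C$, let $I$ be the set of vertices described in the statement. Some round $l$ has $|C\cap R_l|\le\delta|C|/4$. Let $V_l$ be the vertex set at the start of that round. There, compare $(I_l,C_l)$ with the disjoint pair $(I\cup(I_l\setminus C),\,C_l\cup(C\cap V_l))$. The value of $g$ increases by at least $|I|-|I_l\cap C|-\delta|C|/4-|I|/2$. By maximality this is not positive, so $|I|\le\delta|C|$.
\end{proof}

The next proof encloses the violated arcs between two sets that have short descriptions. This follows the idea of the fingerprint method of \citet{kleitman}.

\begin{theorem}\label{generalthm}
For $0<\eps<1$, every preference graph has an $\eps$-sparsifier of size $O(\eps^{-4}\log^{10}(m)\sum_i\alpha_i)$.
\end{theorem}
\begin{proof}
Let $A=\sum_i\alpha_i$, $k=\lfloor\log_2m\rfloor+1$, $\delta=\eps/(8k^2)$ and $\Lambda=c\,\eps^{-2}k^4$, where $c$ is a large constant. Let $\tau$ range over the $k$ powers of two in $[1,m]$.

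\emph{Construction.} For each $i$ and $\tau$, let $V_0$ be the out-neighborhood of $i$. For $0\le l<k$, obtain $V_{l+1}$ by removing the set $R$ that Lemma~\ref{expose} gives for the graph induced on $V_l$, with parameters $9\tau$ and $\delta$. Do the same for the in-neighborhoods, with all arcs reversed. An arc $(i,j)$ is \emph{$\tau$-deep} if $j$ survives all $k$ removals from the out-neighborhood of $i$, and $i$ survives those from the in-neighborhood of $j$. Its \emph{depth} is the largest such $\tau$.

Arcs without a depth get weight $1$. Each arc of depth $\tau$ is kept independently with probability $\min(1,\Lambda/\tau)$ and weighted by the inverse of this probability. Only $O(A\tau k/\delta^2)$ arcs fail to be $2\tau$-deep, and if $2\tau>m$ the graph has at most $2A\tau$ arcs. The expected size is therefore $O(A\Lambda k^2/\delta^2)=O(A\eps^{-4}k^{10})$.

\emph{Enclosing the violated arcs.} Fix one of the step losses and a vector $\mathbf p$, whose entries we may take in $\{1,\dots,m\}$. Call an arc violated if its loss is $1$. Let $K$ be the number of violated arcs, and $r_i$ the number of those incident to $i$. Fix $\tau$. Let $X$ be the set of violated arcs of depth $\tau$, and let $B=\{i:r_i>\tau\}$, so that $|B|\le2K/\tau$.

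Every arc $(i,j)\in X$ has an endpoint in $B$. Indeed, each path $i\to v\to j$ contains a violated arc. If neither endpoint were in $B$, then $j$ would have at most $2\tau$ in-neighbors in $V_0$. Lemma~\ref{expose} with $C=\emptyset$ would then give $j\notin V_1$. In particular, $X$ is empty unless $K>\tau$.

Record $B$ and the predictions of its members. This determines the arcs of $X$ inside $B$. Next fix $i\in B$, and let $T\subseteq V_0$ be the set of heads of its violated outgoing arcs. Every arc from $V_0\setminus T$ to $T$ is violated. So a vertex of $V_0\setminus(T\cup B)$ has at most $\tau$ out-neighbors in $T$, and a vertex of $T\setminus B$ has at most $\tau$ in-neighbors in $V_0\setminus T$.

Sample $T$ at the rate $\beta=\min(1,c'k/\tau)$, for a large constant $c'$. By Chernoff's and Markov's inequalities, some outcome $F$ has size $O(kr_i/\tau)$ and the following property. Every vertex with more than $4\tau$ out-neighbors in $T$ has more than $2\beta\tau$ in $F$, and no vertex with at most $\tau$ out-neighbors in $T$ does. Record $F$. Let $C_0$ consist of $T\cap B$ and the vertices of $V_0\setminus B$ with more than $2\beta\tau$ out-neighbors in $F$. Then $C_0$ is determined by the record, $C_0\subseteq T$, and each vertex of $T\setminus C_0$ has at most $4\tau$ out-neighbors in $T$. Define
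\[
C_{l+1}=C_l\cup\{j\in V_{l+1}:\ j\text{ has at most }9\tau\text{ in-neighbors in }V_l\setminus C_l\}.
\]
Lemma~\ref{expose} gives $|C_{l+1}|\le(1+\delta)|C_l|$, and so $|C_k\setminus C_0|\le2\delta k|T|$.

Let $I_l=(T\cap V_l)\setminus C_l$. A vertex of $I_{l+1}$ has more than $9\tau$ in-neighbors in $V_l\setminus C_l$, and hence more than $8\tau$ in $I_l$. At most $4\tau|I_l|$ arcs go from $I_l$ to $T$. Thus $|I_{l+1}|\le|I_l|/2$, and $I_k$ is empty. We conclude that $C_0\subseteq T$ and $T\cap V_k\subseteq C_k$.

Treat the incoming arcs of each $i\in B$ in the same way. The whole record has $O(k^2K/\tau)$ bits. It determines sets $X^-\subseteq X\subseteq X^+$ of arcs of depth $\tau$ with
\[
|X^+\setminus X^-|\le2\delta k\sum_ir_i=\eps K/(2k).
\]

\emph{Concentration.} For given $\tau$ and $K>\tau$, the sets $X^\pm$ come from a family of size $\exp(O(k^2K/\tau))$ that does not depend on the sampled weights. Each has at most $2K$ arcs. By Bernstein's inequality, its weight differs from its cardinality by more than $\eps K/(2k)$ with probability at most
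\[
2\exp\big(-\Omega(\eps^2K\Lambda/(k^2\tau))\big)=2\exp\big(-\Omega(ck^2K/\tau)\big).
\]
For large $c$, a union bound over the family, over $\tau$ and over $K\le m^2$ shows that with probability above $3/4$ no such deviation occurs. The error on each $X$ is then at most $\eps K/k$, and the total error is at most $\eps K$. With probability at least $1/2$, the size is at most twice its expectation. Both events thus hold together with positive probability.
\end{proof}

The linear dependence on $\sum_i\alpha_i$ cannot be improved. Take disjoint copies of the complete bipartite graph with $\alpha$ vertices on each side, with all arcs directed from one side to the other. Each of the $\alpha m/2$ arcs can be the only violated one, so all must be kept.

Restricting $\mathbf p$ to $\{0,1\}^m$ shows that the weights of Theorem~\ref{generalthm} preserve all directed cuts. For fixed $\eps$, cut sparsifiers of nearly linear size therefore exist for every directed graph of bounded independence number and for every orientation of a claw-free graph, however unbalanced its cuts are.

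\section{Conclusion}\label{conclusion}

We have determined, up to constant factors and for every score vector, how many pairs are needed to preserve the ranking error and the hinge and logistic losses. With distinct scores and fixed accuracy, $\Theta(m\log m)$ pairs are necessary and sufficient. They can be generated before the model is chosen and passed to any learner that accepts weighted pairs. Heavy ties and losses that fail the doubling condition both prevent such a reduction.

The guarantee is approximate, so the exact method of \citet{airola} remains preferable when only the hinge loss and its subgradient are required. We have not optimized the constants or run experiments. Two questions remain open. For the squared hinge loss with distinct scores, our upper and lower bounds scale as $\eps^{-4}$ and $\eps^{-2}$. For general preference graphs, Theorem~\ref{generalthm} proves existence only, since we do not have an efficient algorithm for Lemma~\ref{expose}.

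\end{document}
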